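# Relative Perturbations in Split Common Fixed Point Problems: The Exact Optimal Rate for Contractions and Strong Convergence for Averaged Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fixed point algorithms in Hilbert spaces when every evaluation of the operator may be wrong by a fixed fraction $\sigma<1$ of the exact step. For $\rho$-contractions, such as viscosity operators with a fixed weight, we find the optimal convergence factor for all $\rho,\sigma\in(0,1)$. It is given by elliptic integrals and attained by a stationary iteration with memory. In infinite dimension, no deterministic or randomized algorithm improves it. For the consistent split common fixed point problem with averaged mappings, we then construct one algorithm that converges strongly to a solution for every $\sigma<1$, even when summable perturbations are added. In a separable space, its limit is the solution selected by the viscosity method. In a nonseparable space, the limit satisfies the selecting variational inequality up to the angle $\arcsin\sigma$, which is optimal among deterministic algorithms. This second algorithm uses an exhaustive search and comes with no rate.

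**Keywords:** split common fixed point problem; viscosity method; perturbation resilience; relative error; strong convergence; optimal convergence factor

**MSC:** 47H09; 47H10; 47J25; 65J15

## 1. Introduction

Let $H$ and $H_2$ be real Hilbert spaces and $A:H\to H_2$ a bounded linear operator. Given $U:H\to H$ and $T:H_2\to H_2$, the *split common fixed point problem* of Censor and Segal [2] is to

$$\text{find } x\in Fix(U)\ \text{ with }\ Ax\in Fix(T).\tag{1}$$

We assume that its solution set $S$ is nonempty, that $U$ is averaged and that $T$ is $\gamma$-averaged. For $\tau>0$ with $\tau\gamma\|A\|^2<1$, the mapping

$$V=U(I-\tau A^*(I-T)A)$$

is nonexpansive and $Fix(V)=S$ (see [1], Proposition 1 and Lemma 5).

The viscosity method of Moudafi [3] and Xu [4] uses a contraction $h$ to select the unique $x^*\in S$ with

$$\langle h(x^*)-x^*,q-x^*\rangle\le0,\quad\forall q\in S.\tag{2}$$

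Duan, Zheng and Zhao [1] considered the perturbed scheme

$$y_n=x_n+\beta_n\nu_n,\qquad x_{n+1}=\alpha_nh(y_n+e(y_n))+(1-\alpha_n)U\big(y_n-\tau_nA^*(I-T)Ay_n+e(y_n)\big).\tag{3}$$

They obtained strong convergence to $x^*$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, the steps stay in a compact part of the admissible interval, and both perturbations are summable. This is bounded perturbation resilience in the sense of [5].

Summability is a strong demand. An inner solver with a fixed relative tolerance, or a scaled step, produces an error proportional to the step itself. We therefore suppose that the $n$th evaluation of $F=I-V$, at a point $x_n$, returns

$$g_n=F(x_n)+e_n,\qquad\|e_n\|\le\sigma\|F(x_n)\|+\delta_n,\qquad\sum_n\delta_n<\infty.\tag{4}$$

The errors may be adversarial, and an algorithm has no other access to the operator. The perturbations of $V$ in (3) correspond to $\sigma=0$. For every $\sigma>0$, scheme (3) can diverge (Example 1). For $\sigma=1$, all answers can be zero, so no algorithm works.

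In 1976, Rockafellar [6] allowed summable relative errors in the proximal point method. In 2000, Solodov and Svaiter [7] obtained strong convergence with a constant relative tolerance, but they need exact points of the graph of the operator, which (4) does not supply. Gannot [8] analyzed particular gradient methods under relative errors. For exact evaluations of a $\rho$-contraction, the optimal factor is $\rho$, and Park and Ryu [9] found the exact optimal residual.

Recently, Vasin et al. [10] studied $\mu$-strongly monotone, $L$-Lipschitz problems. They proved linear convergence of gradient descent–ascent for $\sigma<\mu/L$, and of the extragradient method for $\sigma$ of order $\sqrt{\mu/L}$. Vasin and Gasnikov [11] used potential theory to obtain lower bounds for quadratic minimization with relative errors. Their work is the closest to our lower bound.

In this paper, we answer two questions.

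1. *How fast can the fixed point of a contraction be computed?* For a $\rho$-contraction and purely relative errors of level $\sigma$, the optimal factor in infinite dimension is the number $r\in(0,1)$ determined by

$$\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)}=\frac{2I_1}{I_2},\qquad I_1=\int_0^{\frac{1-\rho}{1+\sigma}}\frac{dt}{\sqrt{t(1-t)(p-t)}},\qquad I_2=\int_0^\infty\frac{dt}{\sqrt{t(1+t)(p+t)}}.\tag{5}$$

Here $p=(1-\rho^2)/(1-\sigma^2)$ and $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. The upper and lower bounds after $N$ evaluations differ by a factor independent of $N$ (Theorems 1 and 2).

2. *For which $\sigma$ can $x^*$ still be reached in norm?* If $H$ is separable and $h$ is evaluated exactly, this is possible precisely for $\sigma<1$. In nonseparable spaces, we determine the loss that deterministic algorithms must accept (Theorems 3 and 4).

Several ingredients are borrowed. Iterations built from exterior conformal maps are classical for linear systems [12]. Our use of the contraction property follows the multiplier method of Zames and Falb [13], with exponential weights as in [14]. The lower bounds use resisting oracles [9,15] and randomly hidden coordinates [16]. Cartesian ovals are known to bound products of discs [17], and their relation to elliptic functions is classical. The search in Theorem 3 is a limit argument of the kind used in computability theory [18].

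The main new point is Lemma 4. It shows that the conformal map of the oval has the positivity needed to carry the optimal linear method over to all nonlinear contractions and all error sequences, with no loss in the factor.

## 2. Preliminaries

A mapping is a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. It is *$\gamma$-averaged* if it equals $(1-\gamma)I+\gamma N$ with $N$ nonexpansive and $0<\gamma<1$. If $V$ is nonexpansive, then $I-V$ is monotone and $Fix(V)$ is closed and convex.

**Lemma 1** ([19]). *If $V$ is nonexpansive, $y_k\rightharpoonup y$ and $y_k-Vy_k\to0$, then $y\in Fix(V)$.*

**Lemma 2** ([4]). *Let $V$ be a nonexpansive self-mapping of a Hilbert space with $S=Fix(V)\ne\emptyset$, and let $h$ be a contraction. As $t\downarrow0$, the solution of $x_t=th(x_t)+(1-t)Vx_t$ converges strongly to the solution of (2).*

**Lemma 3** ([20], Theorem 6.2). *Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$. Suppose that $f(0+)=0$ and that $\operatorname{Im}f\ge0$ on the upper half-plane. Then there are $b\ge0$ and a positive measure $\nu$ such that*

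$$f(y)=by+\int_{(0,\infty)}\frac{y}{y+s}\,\nu(ds),\qquad y>0.$$

Expanding both sides gives the following identity for vectors $f,\hat g$ and $g=(1-\sigma^2)\hat g$:

$$(1-\sigma^2)\big(\|\hat g-f\|^2-\sigma^2\|\hat g\|^2\big)=\|g-f\|^2-\sigma^2\|f\|^2.\tag{6}$$

Fix $\rho,\sigma\in(0,1)$ and put

$$\Omega=\{\lambda\in\mathbb C:|\lambda-1|\le\rho+\sigma|\lambda|\}.$$

Along each ray from $1$, the function $|\lambda-1|-\sigma|\lambda|$ increases with slope at least $1-\sigma$. Moreover, $0\notin\Omega$. Hence $\Omega$ is compact, and its boundary $\Gamma$, a Cartesian oval, is an analytic Jordan curve. We have

$$\Omega\cap\mathbb R=[\lambda_-,\lambda_+],\qquad\lambda_-=\frac{1-\rho}{1+\sigma},\qquad\lambda_+=\frac{1+\rho}{1-\sigma}.$$

The points $1$, $p=\lambda_-\lambda_+$ and $1/(1-\sigma^2)$ lie in $(\lambda_-,\lambda_+)$.

**Definition 1.** *Let*

$$\varphi(w)=-cw+\sum_{j\ge0}c_jw^{-j},\qquad c>0,$$

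*be the conformal map of $\{|w|>1\}$ onto $\mathbb C\setminus\Omega$. Define $r=r(\rho,\sigma)\in(0,1)$ by $\varphi(1/r)=0$.*

By symmetry, the $c_j$ are real and $\varphi$ maps $(1,\infty)$ onto $(-\infty,\lambda_-)$, so $r$ is well defined. Since $\Gamma$ is analytic, $\varphi$ extends across the unit circle and the $c_j$ decay geometrically.

Let $E=\{\lambda\notin\Omega:\operatorname{Im}\lambda>0\}$ and $y_0=r+1/r$. The relation

$$\psi(y_0-w-1/w)=\varphi(w),\qquad|w|>1,\quad\operatorname{Im}w<0,$$

defines a conformal map $\psi$ of the upper half-plane onto $E$, continuous up to the boundary. It sends $0,\ y_0-2,\ y_0+2,\ \infty$ to $0,\ \lambda_-,\ \lambda_+,\ \infty$, respectively.

We also put

$$Q(m)=1+m^2-(\rho+\sigma m)^2,\qquad\Delta(\lambda)=\lambda(\lambda-1)(\lambda-p),$$

$$P(\lambda,m)=\lambda^2-Q(m)\lambda+m^2=\big(1-(1-\sigma^2)\lambda\big)m^2+2\rho\sigma\lambda m+\lambda^2-(1-\rho^2)\lambda.$$

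The discriminant of $P$ with respect to $m$ is $4(1-\sigma^2)\Delta(\lambda)$. On $\Gamma$ we have $Q(|\lambda|)=2\operatorname{Re}\lambda$, and therefore $P(\lambda,|\lambda|)=0$.

**Proposition 1.** *The number $r(\rho,\sigma)$ is given by (5). It is continuous, and $r(\rho,\sigma)=r(\sigma,\rho)$.*

**Proof.** We compute in two ways the modulus of the quadrilateral $E$ with vertices $0,\lambda_-,\lambda_+,\infty$.

The Schwarz–Christoffel integral $\int_0^\lambda\Delta(t)^{-1/2}dt$ maps the upper half-plane onto a rectangle, or onto a half-strip if $p=1$. The image of $[0,\lambda_-]$ is horizontal of length $I_1$. The image of $(-\infty,0]$ is a vertical side of length $I_2$.

Along $\Gamma$, with $m=|\lambda|$, we have $P_\lambda\,d\lambda+P_m\,dm=0$, where $P_\lambda=2i\operatorname{Im}\lambda$ and $P_m^2=4(1-\sigma^2)\Delta$. Thus

$$\frac{(d\lambda)^2}{\Delta(\lambda)}=-\frac{(1-\sigma^2)(dm)^2}{(\operatorname{Im}\lambda)^2}\le0.$$

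The upper half of $\Gamma$ is therefore mapped onto a vertical cross-cut. So $E$ is mapped onto a rectangle with side ratio $I_1/I_2$.

Through $\psi$, the same quadrilateral is the half-plane with vertices $0,y_0-2,y_0+2,\infty$. Its side ratio is $\mathbf K(k)/\mathbf K(\sqrt{1-k^2})$, where

$$k=\sqrt{\frac{y_0-2}{y_0+2}}=\frac{1-r}{1+r}.$$

By Landen's transformation, this ratio equals $\mathbf K(\sqrt{1-r^2})/(2\mathbf K(r))$. This proves (5). Continuity follows because the left side of (5) is continuous and strictly monotone in $r$.

Finally, $r$ is unchanged when $\Omega$ is dilated, and

$$(1-\sigma^2)\Omega=\{\lambda:|\lambda|^2-2\operatorname{Re}\lambda+(1-\rho^2)(1-\sigma^2)\le2\rho\sigma|\lambda|\}$$

is symmetric in $\rho$ and $\sigma$. □

**Lemma 4.** *There are numbers $k_j\ge0$ such that*

$$|\varphi(e^{i\theta})|=\sum_{j\ge1}k_j\,(r^j+r^{-j}-2\cos j\theta),\qquad\forall\theta\in\mathbb R.\tag{7}$$

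**Proof.** The two roots of $P(\lambda,\cdot)$ are

$$\frac{\rho\sigma\lambda\pm\sqrt{(1-\sigma^2)\Delta(\lambda)}}{(1-\sigma^2)\lambda-1}.$$

They are holomorphic on $E$, continuous on its closure, and distinct on $\Gamma$. Hence one of them, denoted by $m(\lambda)$, equals $|\lambda|$ on the whole upper half of $\Gamma$. This root is also real on $[0,\lambda_-]\cup[\lambda_+,\infty)$, where $\Delta\ge0$, and $m(0)=0$.

We claim that $m$ takes no real value in $E$. Suppose that $m=m(\lambda)$ is real for some $\lambda\in E$. Then $\lambda$ and $\bar\lambda$ are the two roots of the real polynomial $P(\cdot,m)$. Consequently,

$$|\lambda|^2=m^2,\qquad|\lambda-1|^2=P(1,m)=(\rho+\sigma m)^2.$$

This gives $\lambda\in\Omega$, a contradiction.

The function $f=m\circ\psi$ is real on $[0,\infty)$, so it extends by reflection to $\mathbb C\setminus(-\infty,0]$. By the claim, $\operatorname{Im}f$ has constant sign on the upper half-plane. A negative sign would make $f$ nonincreasing on $(0,\infty)$, whereas $f(0)=0<f(y_0)$. So the sign is positive, $f$ is nondecreasing on $(0,\infty)$, and Lemma 3 applies.

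Now $|\varphi(e^{i\theta})|=f(y)$ with $y=y_0-2\cos\theta$. The function $y$ itself has the form (7). For $s>0$, a geometric series gives

$$\frac1{y_0+s-w-1/w}=\sum_{j\in\mathbb Z}d_j(s)w^j,\qquad r\le|w|\le1/r,$$

with $d_j=d_{-j}\ge0$. Subtract the value at $w=e^{i\theta}$ from the value at $w=1/r$ and multiply by $s$:

$$\frac y{y+s}=\sum_{j\ge1}s\,d_j(s)\,(r^j+r^{-j}-2\cos j\theta).$$

All terms are nonnegative, so integration against $\nu$ proves (7). □

We shall use the functional calculus of a bilateral shift. For a continuous symbol $\chi$ on the unit circle with $\chi(\bar w)=\overline{\chi(w)}$, it gives a real operator of norm $\max|\chi|$. Denote by $\Lambda$, $M$ and $O$ the operators with symbols

$$\varphi,\qquad|\varphi|,\qquad\frac{\varphi-1}{|\varphi-1|}.$$

They commute, $M$ is positive and $O$ is orthogonal. Since $\varphi$ maps the circle onto $\Gamma$,

$$\Lambda-I=O(\rho I+\sigma M),\qquad\|MX\|=\|\Lambda X\|.\tag{8}$$

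## 3. The Main Results

We begin with an arbitrary $\rho$-contraction $W:H\to H$, for instance the viscosity operator $\alpha h+(1-\alpha)V$. Let $z$ be its fixed point. In Theorems 1 and 2, $F$ denotes $I-W$.

Put $a_j=c_jr^{j+1}/c$. Since $\varphi(1/r)=0$, we have $\sum_{j\ge0}a_j=1$. We propose the iteration

$$x_{n+1}=x_0+\sum_{j=0}^{n}a_j(x_{n-j}-x_0)-\frac{r}{c(1-\sigma^2)}\,g_n,\qquad g_n=F(x_n)+e_n.\tag{9}$$

It uses one evaluation per step, and its coefficients depend only on $\rho$ and $\sigma$.

**Theorem 1.** *Let $\rho,\sigma\in(0,1)$, $r=r(\rho,\sigma)$, and let $W$ be a $\rho$-contraction on a real Hilbert space. For arbitrary errors $e_n$ and every $N\ge0$, iteration (9) satisfies*

$$\sigma^2\sum_{n=0}^{N}r^{-2n}\|F(x_n)\|^2\le\frac{(1-\sigma^2)r^2}{1-r^2}\|F(x_0)\|^2+\sum_{n=0}^{N-1}r^{-2n}\|e_n\|^2.\tag{10}$$

*In particular, if $\|e_n\|\le\sigma\|F(x_n)\|$ for all $n$, then*

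$$\|x_N-z\|\le C\,r^N\|x_0-z\|,\qquad C=\frac{1+\rho}{1-\rho}\cdot\frac{r\sqrt{1-\sigma^2}}{\sigma\sqrt{1-r^2}}.\tag{11}$$

**Proof.** We work in $\ell^2(\mathbb Z;H)$ with the shift $(X_n)\mapsto(X_{n+1})$, so that

$$(\Lambda X)_n=-cX_{n+1}+\sum_{j\ge0}c_jX_{n-j}.$$

Define $\mathcal W(X)_n=r^{-n}\big(W(z+r^nX_n)-z\big)$. This is a $\rho$-contraction of $\ell^2(\mathbb Z;H)$ fixing $0$.

**Step 1.** We show that

$$\sigma\|\Lambda X\|\le\|(\Lambda-I)X+\mathcal W(X)\|,\qquad\forall X\in\ell^2(\mathbb Z;H).\tag{12}$$

Put $u_n=z+r^nX_n$ and $Y=\mathcal W(X)$. Since $r^j+r^{-j}-2\cos j\theta=r^{-j}|1-r^je^{ij\theta}|^2$, Lemma 4 and Plancherel's theorem give

$$\|M^{1/2}X\|^2=\sum_{j\ge1}k_jr^{-j}\sum_{n\in\mathbb Z}r^{-2n}\|u_n-u_{n+j}\|^2.$$

The same formula holds for $Y$, with $Wu_n$ in place of $u_n$. As $k_j\ge0$, we obtain $\|M^{1/2}Y\|\le\rho\|M^{1/2}X\|$. By (8),

$$\langle(\Lambda-I)X+Y,\,OMX\rangle=\rho\|M^{1/2}X\|^2+\sigma\|MX\|^2+\langle M^{1/2}Y,OM^{1/2}X\rangle\ge\sigma\|MX\|^2.$$

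The Cauchy–Schwarz inequality now gives (12).

**Step 2.** We extend a finite part of the iteration to an element of $\ell^2$.

Fix $N$. We may take $e_N=0$, since this does not affect $x_0,\dots,x_N$. For $n<0$, put $x_n=x_0$ and $g_n=0$. Write $\hat g_n=g_n/(1-\sigma^2)$ and define

$$X_n=r^{-n}(x_n-z)\quad(n\le N+1),\qquad\Xi_n=r^{-n}\big(\hat g_n-F(x_n)\big)\quad(n\le N),$$

with all later entries zero. Both sequences belong to $\ell^2$. From (9) and $\sum a_j=1$, we get

$$(\Lambda X)_n=r^{-n}\hat g_n,\qquad((\Lambda-I)X)_n=\Xi_n-\mathcal W(X)_n,\qquad n\le N.\tag{13}$$

Let $B=(\Lambda-I)^{-1}$. Its symbol $1/(\varphi-1)$ is holomorphic for $|w|\ge1$ and vanishes at infinity. Hence the $n$th entry of $BX$ depends only on the entries of $X$ with index less than $n$. By (8),

$$\|B\|=\frac1{\rho+\sigma\min_{|w|=1}|\varphi(w)|}<\frac1\rho.$$

By Banach's theorem, the equation $X'=B(\Xi-\mathcal W(X'))$ has a solution $X'\in\ell^2$.

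By (13), $X$ satisfies the same equation in all entries $n\le N+1$. If $\Pi$ denotes truncation to these entries, then

$$\|\Pi(X-X')\|\le\rho\|B\|\,\|\Pi(X-X')\|.$$

Thus $\Pi X=\Pi X'$, and $(\Lambda X')_n=r^{-n}\hat g_n$ for $n\le N$.

**Step 3.** We apply (12) to $X'$. It gives $\sigma\|\Lambda X'\|\le\|\Xi\|$, so

$$\sum_{n\le N}r^{-2n}\big(\|\hat g_n-F(x_n)\|^2-\sigma^2\|\hat g_n\|^2\big)\ge0.$$

By (6), this is equivalent to

$$\sum_{n\le N}r^{-2n}\big(\|g_n-F(x_n)\|^2-\sigma^2\|F(x_n)\|^2\big)\ge0.$$

The negative indices contribute $(1-\sigma^2)r^2(1-r^2)^{-1}\|F(x_0)\|^2$, which proves (10).

If $\|e_n\|\le\sigma\|F(x_n)\|$, the error sum in (10) is absorbed by the terms $n<N$ on the left. The remaining term gives (11), because $(1-\rho)\|x-z\|\le\|F(x)\|\le(1+\rho)\|x-z\|$. □

Next, we show that $r$ cannot be improved. An algorithm now chooses points $x_0,\dots,x_{N-1}$ for evaluation and an output $x_N$, each as an arbitrary function of the earlier answers.

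**Theorem 2.** *Let $\dim H=\infty$, $\rho,\sigma\in(0,1)$, $R>0$ and $N\ge0$.*

*(i) For every deterministic algorithm, there are an affine $\rho$-contraction with fixed point $z$, $\|z\|=R$, and errors with $\|e_n\|\le\sigma\|F(x_n)\|$, such that*

$$\|x_N-z\|\ge r^NR.$$

*(ii) For every randomized algorithm and every $\varepsilon>0$, there are such a contraction and such errors for which $\|x_N-z\|\ge(1-\varepsilon)r^NR$ with probability at least $1-\varepsilon$.*

**Proof.** Let $(b_j)_{j\in\mathbb Z}$ be an orthonormal family, to be chosen below, and let $\Pi$ be the projection onto its closed span. Form $\Lambda,M,O$ from the shift $b_j\mapsto b_{j+1}$. Define

$$z=R\sqrt{1-r^2}\sum_{j\ge0}r^jb_j,\qquad Wx=z-\rho O(\Pi x-z),$$

$$g(x)=(I-\Pi)x+(1-\sigma^2)\Lambda(\Pi x-z).$$

With $\xi=\Pi x-z$, we have $F(x)=(I-\Pi)x+(I+\rho O)\xi$. By (8), $\|\Lambda\xi-(I+\rho O)\xi\|=\sigma\|\Lambda\xi\|$. Identity (6) then gives

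$$\|g(x)-F(x)\|=\sigma\|(I+\rho O)\xi\|\le\sigma\|F(x)\|.$$

So $g(x)$ is an admissible answer at every $x$.

For $j\ge1$, we have $\langle\Lambda z,b_j\rangle=\varphi(1/r)\langle z,b_j\rangle=0$. Let $\Pi_n$ be the projection onto the closed span of $\{b_j:j<n\}$. Since $\Lambda$ raises indices by at most one, the vector

$$g^{(n)}(x)=(I-\Pi_n)x+(1-\sigma^2)\Lambda(\Pi_nx-z)$$

depends only on $x$ and on the $b_j$ with $j\le n$. We answer the $n$th query with $g^{(n)}(x_n)$.

(i) Fix the $b_j$ with $j<0$ so that their orthogonal complement is infinite-dimensional. Once $x_n$ is known, choose $b_n$ orthogonal to the earlier $b_j$ and to $x_0,\dots,x_n$. Choose the $b_j$ with $j>N$ orthogonal to all these vectors.

Then $\Pi x_n=\Pi_nx_n$ for $n\le N$, so every answer equals $g(x_n)$. Moreover,

$$\|x_N-z\|\ge\|(\Pi-\Pi_N)z\|=r^NR.$$

(ii) By continuity of $r$, it suffices to prove the assertion with errors of an arbitrary level $\sigma'>\sigma$. Take an orthonormal family $b_{j,i}$, where $j\in\mathbb Z$ and $1\le i\le L$. Put $b_j=b_{j,i_j}$, with independent uniform indices $i_j$.

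By induction, $x_n$ is independent of $(i_j)_{j\ge n}$. Given $x_n$, the expectation of $\|(\Pi-\Pi_n)x_n\|^2$ is therefore at most $\|x_n\|^2/L$. Let $0<\eta\le r^N/2$. With probability at least $1-(N+1)/(L\eta^2)$,

$$\|(\Pi-\Pi_n)x_n\|\le\eta\|x_n\|\qquad\text{for all }n\le N.$$

On this event,

$$r^NR\le\|(\Pi-\Pi_n)z\|\le(1+\eta)\|x_n-z\|+\eta R.$$

Hence $\|x_n\|\le R+\|x_n-z\|\le C_1\|F(x_n)\|$ and $\|g^{(n)}(x_n)-g(x_n)\|\le C_2\eta\|F(x_n)\|$, with constants independent of $\eta$ and $L$.

For small $\eta$, all answers on this event have level at most $\sigma'$, and $\|x_N-z\|\ge(1-\varepsilon)r^NR$. Replace every inadmissible answer by the exact value, which changes nothing on the event. Finally, take $L$ large and fix the indices by averaging. □

We return to problem (1). From now on $F=I-V$, and $h$ is a known $\kappa$-contraction that is evaluated exactly. We use only that $V$ is nonexpansive with $Fix(V)=S\ne\emptyset$.

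Let $G(x)$ denote an inexact reading of $F(x)$, and let $u\in H$ and $\alpha,s\in(0,1)$. The *run* with data $(u,\alpha,s)$ is iteration (9) for $W=\alpha u+(1-\alpha)V$, with $(1-\alpha,s)$ in place of $(\rho,\sigma)$, and with

$$x_0=u,\qquad g_n=\alpha(x_n-u)+(1-\alpha)G(x_n),\qquad0\le n<N.$$

Here $N$ is the least integer with $r^{-2N}\ge1+4/\alpha^2$, where $r=r(1-\alpha,s)$.

**Lemma 5.** *Suppose that all readings satisfy $\|G(x)-F(x)\|\le\sigma\|F(x)\|+\delta$, where $0\le\sigma<s$. Let $d=\operatorname{dist}(u,S)$. Then some $x_n$ with $n<N$ satisfies*

$$\max\{\alpha\|x_n-u\|,\ (1-\alpha)\|F(x_n)\|\}\le\frac{3\alpha d+\delta}{s-\sigma}.$$

**Proof.** Let $z$ be the fixed point of $W$ and put $F_\alpha=I-W$. Since $(1-\alpha)F(z)=\alpha(u-z)$, monotonicity gives $\langle u-z,z-q\rangle\ge0$ for $q\in S$. Hence $\|z-u\|\le d$.

The two summands in $F_\alpha(x)=\alpha(x-z)+(1-\alpha)(F(x)-F(z))$ have nonnegative inner product. Each therefore has norm at most $\|F_\alpha(x)\|$, and

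$$\max\{\alpha\|x-u\|,\ (1-\alpha)\|F(x)\|\}\le\|F_\alpha(x)\|+\alpha d.\tag{14}$$

In particular, $\|g_n-F_\alpha(x_n)\|\le\sigma\|F_\alpha(x_n)\|+\alpha d+\delta$.

Let $\mu$ be the root mean square of the numbers $\|F_\alpha(x_n)\|$, $n<N$, with weights $r^{-2n}$. These weights sum to $(r^{-2N}-1)r^2/(1-r^2)$, and $\|F_\alpha(u)\|\le2d$. So (10) and Minkowski's inequality give

$$s\mu\le\alpha d+(\sigma\mu+\alpha d+\delta).$$

Thus $\|F_\alpha(x_n)\|\le(2\alpha d+\delta)/(s-\sigma)$ for some $n<N$. Now apply (14). □

In infinite dimension, a small residual does not show that a point is near $S$. Our algorithm therefore keeps testing its candidates, and uses Lemma 5 to expose those that are far from $S$.

**Algorithm 1.** Start with $D_4=\{0\}$. At stage $k=4,5,\dots$, a finite ordered set $D_k$ is given. Write $G_k(y)$ for the mean of $k$ evaluations of $F$ at $y$, made during this stage and stored. For $m\ge1$, put

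$$\varepsilon_m(v)=\frac{(1-\kappa)\,4^{-m-1}}{2+\|h(v)-v\|}\le\frac1{32}.$$

A *candidate* is a pair $(v,j)$ with $v\in D_j$. Candidates are ordered first by $j$ and then by the order of $D_j$.

1. Read $G_k(y)$ for all $y\in D_k$. For every candidate $(v,j)$ with $j\le k$, perform the run with data $(v,k^{-1/2},1-1/j)$ and readings $G_k$.

2. Say that $(v,j)$ *passes stage $k$ at level $m$* if both of the following hold:

   (a) some point $y$ read in its run satisfies $\|y-v\|\le\varepsilon_m(v)$ and $\|G_k(y)\|\le k^{-1/2}$;

   (b) every $y\in D_k$ with $\|y-v\|\le1$ and $\|G_k(y)\|\le1/j$ satisfies $\langle h(v)-v,y-v\rangle\le\varepsilon_m(v)$.

3. For $m\le k$, take the first candidate $(v,j)$ with $j\le k$ that has passed all stages $j,\dots,k$ at level $m$, and set $v_m(k)=v$. If there is none, set $v_m(k)=0$.

4. Output $z_k=v_m(k)$, where $m\le k$ is the largest index such that $\|v_{i+1}(k)-v_i(k)\|\le2^{1-i}$ for all $i<m$.

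5. Form $D_{k+1}$ by adding to $D_k$ the set $h(D_k)$, all answers received so far, and all points $y+ty'$ with $y,y'\in D_k$ and $t$ among the first $k$ terms of a fixed enumeration of $\mathbb Q$. If $H$ is separable, also add the first $k$ terms of a fixed dense sequence.

Each stage is finite. The algorithm uses neither $\sigma$ nor the numbers $\delta_n$.

**Theorem 3.** *Assume that $S\ne\emptyset$ and that the evaluations satisfy (4) for some $\sigma\in[0,1)$. Then the outputs $z_k$ of Algorithm 1 converge strongly to a point $\hat x\in S$ such that*

$$\langle h(\hat x)-\hat x,q-\hat x\rangle\le\sigma\|h(\hat x)-\hat x\|\,\|q-\hat x\|,\qquad\forall q\in S.\tag{15}$$

*If $H$ is separable, then $\hat x$ is the solution $x^*$ of (2).*

**Proof.** Put $\beta=\sum\delta_n$. Every reading satisfies

$$\|G_k(y)-F(y)\|\le\sigma\|F(y)\|+\beta/k.\tag{16}$$

Let $D=\bigcup D_k$ and $Z=\overline D$. Then $Z$ is a closed linear subspace with $h(Z)\subset Z$. It contains all readings, and hence all points of all runs. If $H$ is separable, then $Z=H$.

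**Step 1.** We identify the limit.

For $y\in D$, letting $k\to\infty$ in (16) gives $\operatorname{dist}(F(y),Z)\le\sigma\|F(y)\|$. By continuity, this holds for all $y\in Z$. With $P_Z$ the orthogonal projection onto $Z$, we obtain

$$\|P_ZF(y)\|^2\ge(1-\sigma^2)\|F(y)\|^2,\qquad y\in Z.\tag{17}$$

Thus the nonexpansive mapping $P_ZV:Z\to Z$ has fixed point set $S\cap Z$.

Let $y\in Z$ with $F(y)\ne0$, and put $\theta=\|P_ZF(y)\|^2/\|F(y)\|^2$. By (17),

$$\|P_ZF(y)-\theta F(y)\|^2=(1-\theta)\|P_ZF(y)\|^2\le\sigma^2\|P_ZF(y)\|^2.$$

Since $\langle F(y),q-y\rangle\le0$ for $q\in S$, it follows that

$$\langle P_ZF(y),q-y\rangle\le\sigma\|P_ZF(y)\|\,\|q-y\|,\qquad y\in Z,\ q\in S.$$

For $0<t<1$, let $x_t\in Z$ solve $x_t=th(x_t)+(1-t)P_ZVx_t$. Then $h(x_t)-x_t$ is a positive multiple of $P_ZF(x_t)$, so $x_t$ satisfies inequality (15).

Apply this first with $h$ replaced by $0$. Expanding $\|q\|^2=\|x+(q-x)\|^2$ shows that

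$$\langle-x,q-x\rangle\le\sigma\|x\|\,\|q-x\|\quad\Longrightarrow\quad(1-\sigma^2)\|x\|^2\le\|q\|^2.\tag{18}$$

In that case $x_t$ is therefore bounded, and $P_ZF(x_t)=-tx_t/(1-t)\to0$. By (17) and Lemma 1, $S\cap Z\ne\emptyset$.

For the given $h$, Lemma 2 now shows that $x_t$ converges strongly to the point $\hat x\in S\cap Z$ with

$$\langle h(\hat x)-\hat x,q-\hat x\rangle\le0,\qquad\forall q\in S\cap Z.\tag{19}$$

Passing to the limit gives (15). If $Z=H$, then $\hat x=x^*$.

Call a candidate $(v,j)$ *valid at level $m$* if it passes every stage $k\ge j$ at that level.

**Step 2.** We show that a candidate valid at level $m$ satisfies $\|v-\hat x\|\le2^{-m}$.

Write $\varepsilon=\varepsilon_m(v)$, $d=\|v-\hat x\|$ and $b=\|h(v)-v\|$. By (a), (16) and Lemma 1, there is $q_0\in S\cap Z$ with $\|q_0-v\|\le\varepsilon$.

Moreover, every $q\in S\cap Z$ with $\|q-v\|<1$ satisfies $\langle h(v)-v,q-v\rangle\le\varepsilon$. Otherwise, by (16), a point of $D$ close to $q$ would violate (b) for large $k$.

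Take $q=q_0+t(\hat x-q_0)$ with $t=1/(2+2d)$. Then $\|q-v\|\le\varepsilon+1/2<1$. Since $I-h$ is $(1-\kappa)$-strongly monotone and $2$-Lipschitz, (19) gives

$$\langle h(v)-v,\hat x-v\rangle\ge(1-\kappa)d^2+\langle h(\hat x)-\hat x,q_0-v\rangle\ge(1-\kappa)d^2-(b+2d)\varepsilon.$$

Consequently,

$$\varepsilon\ge\langle h(v)-v,q-v\rangle\ge-(1-t)b\varepsilon+t(1-\kappa)d^2-t(b+2d)\varepsilon.$$

As $2td\le1$, we get $t(1-\kappa)d^2\le(2+b)\varepsilon$. This means that $d^2/(1+d)\le4^{-m}/2$. It forces $d<1$, and then $d\le2^{-m}$.

**Step 3.** We show that every level has a valid candidate.

Choose $v\in D$ so close to $\hat x$ that $d=\|v-\hat x\|$ and $\varepsilon=\varepsilon_m(v)$ satisfy

$$12d\le(1-\sigma)\varepsilon,\qquad\big(2+\|h(\hat x)-\hat x\|\big)d<\varepsilon.$$

Let $j$ be so large that $v\in D_j$, $1-1/j\ge(1+\sigma)/2$ and $4\beta j^{-1/2}\le(1-\sigma)\varepsilon$. For $k\ge j$, apply Lemma 5 with $\alpha=k^{-1/2}\le1/2$ and $\delta=\beta\alpha^2$. It gives a point $y$ of the run with $\|y-v\|\le\varepsilon$ and $\|F(y)\|\le2\alpha\varepsilon$. Then $\|G_k(y)\|\le4\alpha\varepsilon+\beta\alpha^2\le\alpha$, so (a) holds.

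Suppose that, for arbitrarily large $j$, test (b) fails at some stage $k\ge j$. By (16), the offending points satisfy $(1-\sigma)\|F(y)\|\le(1+\beta)/j$. By Lemma 1, they have a weak cluster point $q\in S\cap Z$ with $\|q-v\|\le1$ and $\langle h(v)-v,q-v\rangle\ge\varepsilon$. However, (19) gives

$$\langle h(v)-v,q-v\rangle\le2d+\|h(\hat x)-\hat x\|\,d<\varepsilon.$$

Hence $(v,j)$ is valid for all large $j$.

**Step 4.** We prove convergence.

Only finitely many candidates precede the first one that is valid at level $m$, and each of them eventually fails. So $v_m(k)$ is eventually constant. By Step 2, its final value $v_m$ satisfies $\|v_m-\hat x\|\le2^{-m}$.

Fix $l$. For large $k$, we have $v_i(k)=v_i$ for all $i\le l$. Since $\|v_{i+1}-v_i\|\le2^{1-i}$, the index chosen for the output is at least $l$. Therefore

$$\|z_k-\hat x\|\le2^{-l}+\sum_{i\ge l}2^{1-i}=5\cdot2^{-l}.$$

As $l$ is arbitrary, $z_k\to\hat x$. □

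The last theorem shows that separability is needed for exact selection, and that the constant in (15) is optimal.

**Theorem 4.** *Let $H$ be nonseparable, $0<\sigma<1$ and $h=0$. For every deterministic algorithm, there are a consistent problem (1) and errors satisfying (4) with $\delta_n=0$ that have the following property. If the outputs converge strongly to a point $\hat x\in S$, then $\hat x$ does not satisfy (15) with any constant $\sigma'\in[0,\sigma)$. In particular, the outputs do not converge to $x^*$.*

**Proof.** Fix a unit vector $b$ and put $t=\sqrt{1-\sigma^2}$. Answer every query $x$ with $-t\,(1-t\langle b,x\rangle)_+\,b$. There are countably many queries and outputs, so some unit vector $b'$ is orthogonal to all of them and to $b$.

Put $a=tb+\sigma b'$. Let $T=I$, and let $U$ be the projection onto $S=\{x:\langle a,x\rangle\ge1\}$. Then $F(x)=-(1-\langle a,x\rangle)_+\,a$, and the error at each query $x$ has norm $\sigma\|F(x)\|$.

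A limit $\hat x\in S$ is orthogonal to $b'$, so $\|\hat x\|\ge1/t$. If (15) holds with $\sigma'$, then (18) with $q=a$ gives $1-\sigma'^2\le t^2$. Thus $\sigma'\ge\sigma$. □

## 4. Numerical Results

Both examples are evaluated from closed formulas.

**Example 1.** Given $\sigma\in(0,1)$, choose $\rho\in(0,1)$ with $\rho^2+\sigma^2>1$. Identify $H=H_2=\mathbb R^2$ with $\mathbb C$, and put

$$f=\sqrt{1-\rho^2}\,e^{i\arcsin\rho},\qquad g=f\sqrt{1-\sigma^2}\,e^{i\arcsin\sigma}.$$

Then $|1-f|=\rho$, $|g-f|=\sigma|f|$ and $\operatorname{Re}g<0$.

Take $A=U=I$, $Tx=(1-f)x$, $h=0$ and $\beta_n=0$. The perturbation $e(x_n)=\tau_n(f-g)x_n$ has $\sigma$ times the length of the exact step $\tau_nfx_n$. Scheme (3) gives

$$|x_{n+1}|\ge(1-\alpha_n)(1+\tau_n|\operatorname{Re}g|)\,|x_n|.$$

It therefore diverges whenever $x_0\ne0$, $\alpha_n<1$, $\alpha_n\to0$ and $\liminf\tau_n>0$. By Theorem 1, iteration (9) converges linearly from the same readings $gx_n$.

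**Example 2.** Let $\rho=\sigma$ and $q=\rho/(1+\sqrt{1-\rho^2})$. Then $p=1$, $I_1=\log(1/q)$ and $I_2=\pi$. By (5), $r$ is the elliptic modulus with nome $q^2$. Jacobi's formula gives

$$r=4q\left(\frac{1+q^4+q^{12}+\cdots}{1+2q^2+2q^8+\cdots}\right)^2.$$

Table 1 compares $r$ with the worst-case factor $\rho+\sigma+\rho\sigma$ of the perturbed Picard iteration $x_{n+1}=x_n-g_n$. That factor is attained by $W=-\rho I$ and $g_n=(1+\sigma)F(x_n)$.

**Table 1.** Worst-case convergence factors for $\rho=\sigma$.

| $\rho=\sigma$ | Picard iteration | Optimal factor $r$ |
|---|---|---|
| 0.1 | 0.21 | 0.1985 |
| 0.5 | 1.25 | 0.8279 |
| 0.6 | 1.56 | 0.9143 |
| 0.8 | 2.24 | 0.9935 |

## 5. Conclusions

For $\rho$-contractions on an infinite-dimensional Hilbert space, with a fixed point of norm at most $R$ and relative errors of level $\sigma\in(0,1)$, the optimal worst-case error after $N$ evaluations lies between $r^NR$ and $Cr^NR$. The factor $r$ is given by (5). Thus nonlinear contractions with adversarial errors have the same optimal factor as affine contractions with affine errors.

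For the consistent split common fixed point problem with averaged mappings in a separable space, the viscosity solution can be reached in norm precisely when the relative error level is below one. Additional summable perturbations do no harm. Algorithm 1 establishes this threshold but is not intended for computation. We do not know whether a simple recursion has the same strong convergence property.
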